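# An Approximation Scheme for Robust Multiarmed Bandit Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the robust bandit problem of Kim and Lim (2016), an adversary distorts the transition probabilities of each arm and pays a relative entropy penalty. Their performance bounds for the robust Gittins index policy carry no guarantee of being close to each other. We show that an arbitrarily small gap can be achieved in polynomial time when ambiguity is bounded. Let $\Delta$ be the range of the discounted payoff, and suppose that every penalty coefficient is at least $\Delta/\gamma$. For any fixed $\varepsilon$ and $\gamma$, we compute a policy, a lower bound on its worst-case value, and an upper bound on the optimal value, with the two bounds at most $\varepsilon\Delta$ apart. The running time is linear in the number of arms and polynomial in the number of states per arm and the effective horizon, with exponents independent of $\varepsilon$ and $\gamma$. The arms are arbitrary finite Markov chains and may all have different penalties. Under the same assumption, exact solution is NP-hard and the robust Gittins policy can lose a constant fraction of $\Delta$.

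*Keywords*: bandit problems; robust control; relative entropy; approximation schemes; performance bounds

## 1. Introduction

A decision maker who divides effort among uncertain projects must weigh what a project pays now against what playing it will reveal. For independent Markov chains with known transition laws, Gittins (1979) reduced this problem to one calculation per project. Kim and Lim (2016) study what happens when these laws are distrusted and an adversary ("nature") may change them at a price. Nature's best change depends on the states of all projects, so the decomposition is lost. Kim and Lim propose a robust Gittins index and place its value and the optimal value between two bounds that can be simulated. Two difficulties remain.

*The Distance Between the Bounds.* The bounds are 8% apart in their numerical example, but nothing controls this distance in advance. Sharper evaluation alone cannot close it, because the policy itself can be suboptimal by a constant margin (§3).

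*The Cost of Doing Better.* Dynamic programming takes time exponential in the number of projects. Searching the game tree takes time exponential in the effective horizon. Applications such as webpage design have many alternatives and long horizons.

This paper addresses both difficulties for every fixed level of ambiguity.

### 1.1. Relevant Literature

The closest work is Kim and Lim (2016). Their upper bound fixes a suboptimal strategy for nature, and their lower bound uses information relaxation (Brown et al. 2010). Caro and Das Gupta (2022) study robust indices when nature is constrained rather than penalized, and show that the index policy need not be optimal. Cohen and Treetanthiploet (2022) recover an index theorem under nonlinear expectations by relaxing the meaning of optimality. Denardo et al. (2007) obtain an index theorem for exponential utility, where the recursion for each action is linear. The discounted robust recursion lacks this property. We know of no earlier approximation scheme for the robust bandit problem that is polynomial in both the number of projects and the horizon.

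A second line of research gives approximation schemes for stochastic combinatorial optimization (Bhalgat et al. 2011, Li and Yuan 2013, Fu et al. 2018, Segev and Singla 2021). We borrow from it the ideas of classifying items by rounded signatures and playing them in blocks. Like the general theorem of Fu et al., our guarantee is additive in the scale of the value function. Their framework has a linear expectation and uses each item once. Our projects may be left and resumed arbitrarily often, and the order of play changes what nature knows.

Our proofs also use doubling of variables (Crandall and Lions 1983), a convexity argument from quadratic backward equations (Briand and Hu 2008), and the comparison of risk aversions in Pratt (1964). The auxiliary problems of §4.3 are multiparameter stopping problems in the spirit of Mandelbaum and Vanderbei (1981). Our hardness proof treats scheduling as the ordering of a composition of functions, as do Kawase et al. (2018).

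### 1.2. Summary of Contributions

Theorem 1 gives a policy and deterministic performance bounds whose distance is chosen in advance. The policy works in a bounded number of rounds. Within a round, each selected project runs under its own stopping rule, subject only to a common deadline. Proposition 1 shows that exact solution is NP-hard in the same setting.

The theorem has two limitations. It requires a lower bound on the penalties relative to the payoff range. Also, the constant in its running time is extremely large, so the result establishes tractability in principle rather than a practical method.

### 1.3. Outline of Paper

We state the model in §2 and examine the robust Gittins index and exact optimization in §3. The main theorem is stated and proved in §4, and §5 concludes. Supporting proofs are in the appendices.

## 2. A Robust Multiarmed Bandit Formulation

There are $p$ projects. Project $i$ has finite state space $\mathcal X$, rewards $r^i$, nominal transition kernel $\rho^i$, and penalty $\theta^i\in(0,\infty]$. At stage $n$ the decision maker either retires for a payment $M$ or plays a project $i_n$. Nature then chooses the distribution $\upsilon_n$ of that project's next state, and the other projects stay put. Policies may use the history and coin tosses. Nature sees the whole past, including past tosses.

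With discount factor $\alpha\in(0,1)$, retirement time $\tau$, and relative entropy $\mathcal R$, a policy $\pi$ has value

$$V_\pi(x_0)=\inf_{\upsilon}\mathbb E\Big[\sum_{n<\tau}\alpha^n\big(r^{i_n}(X^{i_n}_n)+\theta^{i_n}\mathcal R(\upsilon_n\mid\rho^{i_n})\big)+\alpha^\tau M\Big].$$

Write $\mathcal E_\theta[Y]=-\theta\log\mathbb E e^{-Y/\theta}$, with $\mathcal E_\infty=\mathbb E$. From now on, expectations are nominal unless stated otherwise. The variational formula $\inf_\upsilon\{\mathbb E_\upsilon Y+\theta\mathcal R(\upsilon\mid\rho)\}=\mathcal E_\theta[Y]$ (Dupuis and Ellis 1997, Proposition 1.4.2) shows that $V=\sup_\pi V_\pi$ solves

$$V(x)=\max\Big\{M,\ \max_i\big(r^i(x^i)+\mathcal E_{\theta^i}[\alpha V(x^{i-},X^i)]\big)\Big\}.\tag{1}$$

Let $V^{i-}$ be the optimal value without project $i$, and $V^i$ the optimal value with project $i$ alone. Proposition 4 of Kim and Lim (2016) states that

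$$V^{i-}\le V\le V^{i-}+(V^i-M).\tag{2}$$

Thus a project can be abandoned without loss as soon as $V^i=M$.

Let $\Delta$ be the difference between the largest and smallest of the numbers $M$ and $r^i(x)/(1-\alpha)$. We exclude the trivial case $\Delta=0$.

**Assumption 1.** *For a given $\gamma\ge1$, every project satisfies $\theta^i\ge\Delta/\gamma$.*

Under this assumption, nature never finds it worthwhile to spend more than $\gamma$ units of expected discounted relative entropy. The penalties are otherwise unrestricted.

## 3. Robust Gittins Index and Exact Optimization

The robust Gittins index of a state is the smallest retirement payment at which retiring is optimal in the one-project problem. The associated policy $G$ plays a project of largest index until no index exceeds $M$.

Let $M=0$. A *lottery* $(q,c,\theta)$, with $0\le c\le1-\alpha$, is a project that pays $1-\alpha-c$ on its first play. With probability $q$ it pays $1-\alpha$ on every later play, and otherwise it pays nothing more. If the value after a failure is $1-y$, trying the lottery is worth

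$$1-c-H(y),\qquad H(y)=\theta\log\big(q+(1-q)e^{\alpha y/\theta}\big).\tag{3}$$

For $\theta=\infty$ this means $H(y)=\alpha(1-q)y$.

*Example.* Take the lotteries $(\frac12,0,\infty)$ and $(\frac12,1-\alpha,1)$, so that $\Delta=\gamma=1$. The first has index 1 and the second has index in $(0,1)$, so $G$ tries them in this order. As $\alpha\to1$, (3) gives

$$V_G\to1-\tfrac12\log\tfrac{1+e}2\approx0.690,\qquad V\to1-\log\tfrac{1+\sqrt e}2\approx0.719,$$

where $V$ is attained by the opposite order. Hence no valid bounds can certify a loss below $0.029\Delta$ for $G$ when $\alpha$ is near 1.

Lotteries also show that exact optimization is hard.

**Proposition 1.** *Unless P = NP, no algorithm computes $V(x_0)$ to within $2^{-k}$ in time polynomial in $k$ and the input length. This holds with three states per project, $\alpha=\frac12$, and $\gamma=1$.*

Proof. See Appendix A. □

## 4. Performance Evaluation

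We count arithmetic, comparison, rounding, $\exp$, and $\log$ as unit operations.

**Theorem 1.** *There are an absolute constant $c$ and a computable function $C(\varepsilon,\gamma)$ with the following property. For every $\varepsilon\in(0,1)$, every problem satisfying Assumption 1, and every initial state $x_0$, a deterministic algorithm computes a randomized policy $\pi$ and numbers $V_L,V_U$ such that*

$$V_L\le V_\pi(x_0)\le V(x_0)\le V_U\le V_L+\varepsilon\Delta.$$

*The computation, and each decision of $\pi$, takes at most*

$$C(\varepsilon,\gamma)\;p\,\Big(\frac{|\mathcal X|}{1-\alpha}\Big)^{c}$$

*operations.*

For example, if all rewards and $(1-\alpha)M$ lie in $[b,B]$ with $b>0$, the relative regret $(V-V_\pi)/V$ is at most $\varepsilon(B-b)/b$.

### 4.1. Road Map

The proof has three parts.

(i) *Checkpoints.* In an undiscounted stopping problem, the projects with the smallest penalty need to be interrupted only a bounded number of times each. Minkowski's inequality shows that revealing their transitions early does not help nature.

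(ii) *Batches.* These projects can then be played in a bounded total number of batches. Between batches, we face a stopping problem with one penalty value fewer, which permits an induction.

(iii) *Epochs.* The bandit problem is close to a bounded sequence of such stopping problems, each with a bounded number of distinct penalties.

Throughout, *bounded* means bounded by a computable function of the accuracy and structural parameters, independently of the number of projects, their sizes, and $\alpha$.

### 4.2. Preliminaries

Fix a policy with a finite horizon. Attach to its $n$th play a penalty coefficient $\theta_n$, which may depend on the history. For a terminal payoff $Y$, let $J(Y)$ be the infimum, over nature's strategies, of the expected sum of $Y$ and the penalties. In the bandit problem, $\theta_n=\alpha^n\theta^{i_n}$ and $Y$ is the total discounted payoff.

We can compute $J$ backward, applying $\mathcal E_{\theta_n}$ at plays and $\mathbb E$ at coin tosses. It is concave in $Y$, nondecreasing in $Y$ and in the penalties, and commutes with adding constants. If all $\theta_n\ge\theta$, then

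$$J(Y)\ge\mathcal E_\theta[Y].\tag{4}$$

**Lemma 1.** *Let $Y,Y'$ take values in $[0,1]$.*

*(a) If all $\theta_n\ge\theta$, where $0<\theta<\infty$, then for every $a\in(0,1)$,*
$$J(Y)-J(Y')\le a+a\theta e^{1/(a\theta)}\,\mathbb E(Y-Y')_+.$$

*(b) Raising each $1/\theta_n$ by at most $\delta<1$ lowers $J(Y)$ by at most $\delta/2$.*

Proof. See Appendix B. □

*Weighted Systems.* A weighted system is a finite collection of finite Markov chains, each acyclic apart from its absorbing states. Chain $i$ has a weight function $w^i$ with values in $[0,1]$ that is superharmonic, meaning $\rho^iw^i\le w^i$. Put $w(x)=\sum_iw^i(x^i)$.

Let $I$ be a set of these projects, with penalties in a finite set $\Theta\subset(0,\infty)$. A policy plays nonabsorbed projects in $I$, without discounting, and then stops and receives $f(x)$. Let $J^\pi f$ be its value as a function of the initial state, and let $S_If$ be the optimal value. With $T_if(x)=\mathcal E_{\theta^i}[f(x^{i-},X^i)]$, the function $S_If$ is the least $u\ge f$ such that $T_iu\le u$ for all $i\in I$.

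Define $\|f\|=\max_x|f(x)|/(1+w(x))$. Since $w$ is a nominal supermartingale under every policy, Lemma 1(a) implies the following.

**Stability.** On functions with values in $[0,1]$, the maps $J^\pi$ and $S_I$ are uniformly continuous in $\|\cdot\|$, with a modulus that depends only on $\min\Theta$.

**Definition 1.** A function is *$d$-simple* if it is given in the form

$$\sum_{j=1}^dc_j\exp\Big(-\sum_i\psi^i_j(x^i)\Big),\qquad|c_j|\le d,\quad0\le\psi_j^i\le d\,w^i.\tag{5}$$

It is *simple* if $d$ is bounded.

A simple function is stored as one table per project. We use two closure properties.

(S1) A Lipschitz function of boundedly many simple functions can be uniformly approximated by simple functions, provided its size and Lipschitz constant are bounded. Indeed, sums and products of simple functions are simple, so Bernstein polynomials suffice. A small affine adjustment keeps the approximation in any interval containing the range of the target.

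(S2) If $K=\bigotimes_iK^i$ is a product of Markov kernels with $K^iw^i\le w^i$, then $K$ preserves $d$-simplicity. It replaces $\psi^i_j$ by $-\log K^ie^{-\psi^i_j}$, which lies in $[0,d\,w^i]$ by Jensen's inequality.

### 4.3. Solving the Stopping Problems

**Proposition 2.** *Fix $\Theta$, $d$, and $\eta>0$. For any weighted system, any set $I$ as above, and any $d$-simple $f$ with values in $[0,1]$, one can compute a simple $g$ with values in $[0,1]$ and a policy $\pi$ such that*

$$\|g-S_If\|\le\eta,\qquad\|J^\pi f-S_If\|\le\eta.$$

*The computation, and each decision of $\pi$, costs at most a bounded multiple of $\sum_i|\mathcal X^i|^{c'}$. Here $\mathcal X^i$ is the state space of chain $i$ and $c'$ is an absolute constant.*

The proof is by induction on $|\Theta|$, and the case $I=\emptyset$ is trivial. Put $\theta=\min\Theta$ and $\kappa=e^{1/\theta}$. Let $I_0$ consist of the projects in $I$ with penalty $\theta$, and let $I_1=I\setminus I_0$.

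By (S1), after a small uniform change in $f$ and an increase in $d$, we may assume that $W=e^{-f/\theta}$ has the form (5) and takes values in $[1/\kappa,1]$. The modified $f$ can still be approximated by simple functions to any accuracy.

*Checkpoints.* A *reduction* of a project replaces its states by *nodes* $(x,k)$, where $k\in\{0,\dots,D+1\}$ is the *depth*. A node inherits $w$ and $\psi_j$ from its state. At a node of depth at most $D$, finitely many actions are available. Each runs the project under a possibly randomized stopping rule and ends at a node of greater depth. Nodes of depth $D+1$ are final. The *initial node* of a state $x$ is $(x,0)$, or $(x,D+1)$ if $x$ is absorbing.

By optional stopping, no action increases expected weight. Let $U$ be the optimal value for payoff $f$ when the projects in $I_0$ are reduced, each of their actions is evaluated by $\mathcal E_\theta$, and the projects in $I_1$ are played as before.

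**Lemma 2.** *For every $\eta\in(0,1)$ one can compute reductions, with bounded $D$ and a common bounded set of action labels, such that $S_If\le U+\eta(1+w)$ at initial nodes.*

Proof. See Appendix C. □

*Batches.* Suppose the nodes of the projects in $I_0$ are partitioned into *types*. In the batch $(t,a)$, each project currently at a node of type $t$ takes action $a$ independently with probability $h$. Let $B_{t,a}u$ be $\mathcal E_\theta$ of $u$ at the resulting state. Define

$$L_0=S_{I_1}f,\qquad L_{j+1}=S_{I_1}\max\Big\{f,\ \max_{t,a}B_{t,a}L_j\Big\}.\tag{6}$$

**Lemma 3.** *For every $\eta\in(0,1)$ one can compute a partition into a bounded number of types, a probability $h$, and a bounded integer $R$ such that $U\le L_R+\eta(1+w)$.*

Proof. See Appendix D. □

**Proof of Proposition 2.** Recursion (6) describes a policy for the original system. By (4), executing a batch with continuation value $u$ is worth at least $B_{t,a}u$. Thus $L_R\le S_If$ at initial nodes. By Lemmas 2 and 3, we can therefore make $L_R$ as close to $S_If$ as we wish in $\|\cdot\|$.

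It remains to approximate (6). Regard the reduced projects as unplayed members of a weighted system. By (S1) and (S2), maxima and the operators $B_{t,a}$ take simple functions to functions that can be uniformly approximated by simple ones. The induction hypothesis approximates $S_{I_1}$, because $I_1$ has penalties in $\Theta\setminus\{\theta\}$. Performing each operation with accuracy $\eta'$ gives simple approximations $g_j$ of $L_j$, and policies $\pi_j$ for the corresponding problems on $I_1$.

With $j$ batches left, our policy follows $\pi_j$ until that policy stops. If $j=0$, it then stops. Otherwise it compares $f$ with the computed values of $B_{t,a}g_{j-1}$. It stops if $f$ is largest, and otherwise executes the best batch and continues with $j-1$ batches left.

Each operation in (6), and each $J^{\pi_j}$, is uniformly continuous with a modulus independent of the complexity $d$ of its argument. Induction on $j$ shows that $\|g_j-L_j\|$, and the norm of the policy's shortfall from $L_j$, tend to zero with $\eta'$. The rate depends only on $R$ and $\Theta$. Choose $\eta'$ accordingly and restrict $g_R$ to initial nodes.

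There are boundedly many recursive calls, and each enlarges state spaces by a bounded factor. All other work consists of table operations and backward inductions on single projects. This gives the stated cost. □

### 4.4. Upper and Lower Bounds

We now prove Theorem 1. Put $\beta=1-\alpha$. After shifting and scaling, we have $\Delta=1$, $r^i\in[0,\beta]$, $M\in[0,1]$, and $1/\theta^i\le\gamma$. Every total payoff lies in $[0,1]$.

Let $\delta=\varepsilon/14$. If $\alpha\le\delta$, take the larger of $M$ and the best immediate reward as $V_L$, and set $V_U=V_L+\delta$. So assume $\alpha>\delta$, and define

$$\ell=\max\{1,\lfloor\delta^2/(\gamma\beta)\rfloor\},\qquad K=\min\{k:\alpha^{k\ell}\le\delta\},\qquad N=K\ell.$$

Since $\ell\beta\ge\delta^2/(2\gamma)$, the number $K$ is bounded. Moreover,

$$\alpha^{2\ell-2}\ge1-2\delta^2/\gamma,\qquad\delta^2/2\le\alpha^N\le\delta,\tag{7}$$

so $N\beta\le N\log(1/\alpha)$ is bounded.

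**Lemma 4.** *One can compute for each project a stopping time $\tau^i\le N$, given by a hitting time of the pair (state, number of own plays), such that $\sum_i\mathbb E\tau^i/N$ is bounded and the following holds. Some policy that makes at most $N$ plays in all, and at most $\tau^i$ plays of each project $i$, has value at least $V(x_0)-6\delta$.*

Proof. See Appendix E. □

Round rewards down to multiples of $\delta\beta$. Add to the state of project $i$ its number of plays $n^i$ and its accumulated undiscounted rounded reward $Z^i$. Absorb the project at $\tau^i$ and keep only reachable states. With

$$w^i=\mathbb E[\tau^i\mid\text{state}]/N,$$

this is a weighted system, and $w(x_0)$ is bounded. Each project has at most $|\mathcal X|(N+1)(N/\delta+1)$ states. Also, $n^i\le Nw^i$ and $Z^i\le\beta Nw^i$. Write $n=\sum_in^i$ and $Z=\sum_iZ^i$.

For $k=1,\dots,K$, let

$$a_k=\alpha^{(k+1)\ell-2},\qquad b_k=a_k-a_{k+1},\qquad\chi_k=\min\{1,(k+1-n/\ell)_+\},$$

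where $a_{K+1}=0$. By (7) and the definition of $K$, we have $a_k\ge\delta/2$ for $k\le K$. Let $1/\theta^i_k$ be the least positive multiple of $\delta$ that is at least $1/(a_k\theta^i)$. These penalties lie in a finite set that depends only on $\delta$ and $\gamma$.

Let $S^{(k)}$ be the stopping operator for all projects with the penalties $\theta^i_k$. Define

$$f_K=0,\qquad f_{k-1}=S^{(k)}\min\Big\{\chi_k,\ \max\{a_kZ+\alpha^nM,\ b_kZ+f_k\}\Big\}.\tag{8}$$

The two entries of the maximum represent retiring and starting epoch $k+1$.

*Upper Bound.* Take the policy of Lemma 4. End epoch $k$ after $k\ell$ plays in all, or at retirement. Let $Z_j$ be the value of $Z$ at the end of epoch $j$, with $Z_0=0$. If the policy retires in epoch $k$, summation by parts gives

$$\widetilde Y:=\sum_{j\le k}a_j(Z_j-Z_{j-1})+\alpha^\tau M=\sum_{j<k}b_jZ_j+a_kZ_k+\alpha^\tau M.\tag{9}$$

A play at time $n$ in epoch $j$ has $(1-2\delta^2/\gamma)\alpha^n\le a_j\le\alpha^n$. Hence the true payoff $Y$ satisfies $Y-2\delta\le\widetilde Y\le Y$. Also,

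$$0\le\frac1{\theta^i_j}-\frac1{\alpha^n\theta^i}\le\delta+\frac{\gamma}{a_j}\cdot\frac{2\delta^2}\gamma\le5\delta.$$

By Lemma 1(b), the payoff $\widetilde Y$ with penalties $\theta^i_j$ has value at least $V(x_0)-11\delta$. At the end of each epoch, $\chi_j=1$, and every tail of the last sum in (9) lies in $[0,1]$. Backward induction in (8) therefore gives

$$f_0(x_0)\ge V(x_0)-11\delta.\tag{10}$$

*Computation.* The payoff in (8) vanishes for $n\ge2N$. It is therefore unchanged if we replace $n$ by $\min\{n,2N\}$ and $Z$ by $\min\{Z,2\beta N\}$. It is then a Lipschitz function of $e^{-n/N}$, $e^{-Z}$, and $f_k$, with bounded Lipschitz constant. The first two arguments are simple. Starting from $g_K=0$, property (S1) and Proposition 2 thus produce simple approximations $g_{k-1}$ of $f_{k-1}$ and policies $\pi_k$ for epoch $k$.

Define $\pi$ as follows.

1. In epoch $k$, follow $\pi_k$. If its next play would raise $n$ to $(k+1)\ell$, retire instead.
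2. When $\pi_k$ stops, retire if $a_kZ+\alpha^nM\ge b_kZ+g_k$. Otherwise start epoch $k+1$.

The test in step 2 always holds for $k=K$. Let $\widetilde f_k$ be defined by (8), with $S^{(k)}$ replaced by $J^{\pi_k}$ and the maximum replaced by the entry selected in step 2. Since $K$ and $w(x_0)$ are bounded, stability lets us choose the accuracy, depending only on $\varepsilon$ and $\gamma$, so that

$$|g_0(x_0)-f_0(x_0)|\le\delta,\qquad|\widetilde f_0(x_0)-f_0(x_0)|\le\delta.\tag{11}$$

*Lower Bound.* Every play of $\pi$ in epoch $k$ occurs at a time $n\le(k+1)\ell-2$. Its true discount is therefore at least $a_k$, and nature's true penalty $\alpha^n\theta^i$ is at least $\theta^i_k$.

If $\pi$ retires in step 2, its true payoff is at least (9). If it retires in step 1, its true payoff is at least $\sum_{j<k}b_jZ_j$, while every continuation of $\pi_k$ would end with $\chi_k=0$. By backward induction, the worst-case value of the total payoff, conditional on the history at the start of epoch $k$, is at least $\sum_{j<k}b_jZ_j+\widetilde f_{k-1}$. In particular,

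$$V_\pi(x_0)\ge\widetilde f_0(x_0).\tag{12}$$

By (10)–(12), we may take $V_L=g_0(x_0)-2\delta$ and $V_U=g_0(x_0)+12\delta$. The running time follows from Proposition 2 and the boundedness of $N\beta$. This proves Theorem 1. □

## 5. Concluding Remarks

Nature's coupling of the projects makes the robust bandit problem NP-hard. At any fixed level of ambiguity, it nevertheless permits policies with arbitrarily tight performance bounds at a cost linear in the number of projects.

Two questions remain open. First, our construction gives no elementary bound on $C(\varepsilon,\gamma)$, because each depth of a reduction exponentiates the number of types. Second, we do not obtain polynomial time when $\gamma$ grows with the instance, as it does if rewards and penalties stay fixed while $\alpha\to1$. In that regime, nature can make nominally negligible events decisive, and Lemma 1(a) no longer gives a uniform estimate.

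## Appendix A. Proof of Proposition 1

We reduce from Subset Product, which is NP-complete (Garey and Johnson 1979, problem SP14). Given integers $b_1,\dots,b_m,B\ge2$, it asks whether some subfamily of the $b_i$ has product $B$.

Let $\alpha=\frac12$ and $M=0$. For each $i$, take the lottery $(1-2/b_i,0,\infty)$, whose function in (3) is $y\mapsto y/b_i$. Add a special lottery $(\frac12,c,1)$. Its function $H(y)=\log((1+e^{y/2})/2)$ satisfies $\frac1{20}\le H''\le\frac1{16}$ on $[0,1]$. Set

$$y_*=1/B,\qquad c=y_*H'(y_*)-H(y_*)\in(0,\tfrac1{32}].$$

After a success the value is 1, and playing a failed lottery only causes delay. Trying a last lottery is no worse than retiring. So an optimal policy tries all lotteries in some order until one succeeds.

Let $P=\prod_i1/b_i$, and let $y$ be the product of $1/b_i$ over the lotteries placed after the special one. By (3), the value of the order is $1-P(c+H(y))/y$, and

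$$\frac{c+H(y)}y=H'(y_*)+\frac{H(y)-H(y_*)-H'(y_*)(y-y_*)}y.$$

The last fraction vanishes at $y_*$ and is always at least $(y-y_*)^2/40$. Thus $V=1-PH'(y_*)$ in a yes instance. In a no instance, $1/y$ is an integer other than $B$, so $V$ is smaller by at least $P/(40B^2(B+1)^2)$.

To obtain finite rational data, approximate $c$ to within $\iota$ and replace infinite penalties by $1/\iota$. By Hoeffding's lemma, the value of each order changes by at most $(m+1)\iota$. A number $\iota$ with polynomially many bits preserves the separation. □

## Appendix B. Proof of Lemma 1

(a) Let $E=(Y-Y')_+\in[0,1]$. Then $Y'\ge(1-a)Y+a(-E/a)$. Concavity and (4) give

$$J(Y')\ge J(Y)-a-a\theta\log\mathbb Ee^{E/(a\theta)}.$$

Now use $e^{E/(a\theta)}\le1+e^{1/(a\theta)}E$, which follows from convexity.

(b) Let $\Phi(v)=(1-\delta)v+\delta v^2/2$. On $[0,1]$ we have $v-\delta/2\le\Phi(v)\le v$ and $0<\Phi'\le1$.

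Suppose $1/\theta\le1/\hat\theta\le1/\theta+\delta$. The composition of $\Phi$ with the exponential utility of parameter $\hat\theta$ has absolute risk aversion $\Phi'/\hat\theta-\delta/\Phi'\le1/\theta$. It is therefore an increasing convex transform of the exponential utility of parameter $\theta$. Here an infinite parameter means linear utility. Jensen's inequality gives

$$\mathcal E_{\hat\theta}[\Phi(X)]\ge\Phi(\mathcal E_\theta[X])$$

for every $X$ with values in $[0,1]$. Apply this backward at every play and coin toss. The modified value $\hat J$ then satisfies $\hat J(Y)\ge\hat J(\Phi(Y))\ge\Phi(J(Y))\ge J(Y)-\delta/2$. □

## Appendix C. Proof of Lemma 2

*Construction.* Fix $i\in I_0$ and omit its superscript. Let $\phi=(1-e^{-\psi_j})_{j\le d}$, so that $|\phi|_1\le d^2w$. Let $\delta>0$ be a small number, to be chosen below, and let $\mathcal L$ be a finite $\delta$-net of $[-1,1]^d$ in the maximum norm. For $\lambda\in\mathcal L$, the optimal stopping value

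$$u_\lambda(x)=\max_\tau\mathbb E_x[\lambda\cdot\phi(X_\tau)]$$

is superharmonic and satisfies $|u_\lambda|\le d^2w$. Put

$$Q=\sum_{\lambda\in\mathcal L}(u_\lambda+d^2w),\quad c=Q-\rho Q\ge0,\quad q=\min\Big\{1,\frac c{\delta w}\Big\},\quad D=\Big\lceil\frac{2d^2|\mathcal L|}{\delta^2}\Big\rceil.$$

Where $w=0$ we have $c=0$, and we set $q=0$.

Start the chain at an initial node. While its depth is less than $D$, each arrival at a nonabsorbing state $x$ is declared a node of the next depth with probability $q(x)$. Arrival at an absorbing state gives a final node. The *marked chain* records the state, the depth of the latest node, and whether the current position is a node. We keep only marked states reachable from initial nodes.

A nonfinal node has the following actions.

- *Advance* runs the marked chain to its next node.
- *Finish $\lambda$*, for $\lambda\in\mathcal L$, runs an optimal stopping rule for $u_\lambda$ and declares the resulting state final.

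*Little Weight Reaches Depth $D$.* Start at an initial node with state $x$. Let $e_k$ be the expected weight at the node of depth $k\le D$, counted as zero if that node never occurs. The $e_k$ are nonincreasing by optional stopping, and

$$\sum_{k=1}^De_k\le\mathbb E\sum_nq(X_n)w(X_n)\le\frac1\delta\,\mathbb E\sum_nc(X_n)\le\frac{Q(x)}\delta\le D\delta w(x).$$

Hence $e_D\le\delta w(x)$. Define $m$ on marked states as follows. It is zero at final nodes and equals $w$ at depth $D$. At smaller depths it is the expected weight at the node of depth $D$. Then $m$ is superharmonic, and $m\le\delta w$ at initial nodes.

*Running to the Next Node Loses Little.* From a marked state with underlying state $x$, let $\sigma\ge0$ be the first time at a node. Suppose $\sigma>0$ and the depth is less than $D$. Then $q(x)<1$, so $c(x)\le\delta w(x)$. The inequality $(1-q)c\le\delta qw$ holds everywhere, so

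$$Q(x)-\mathbb EQ(X_\sigma)=c(x)+\mathbb E\sum_{0<n<\sigma}c(X_n)\le\delta w(x)+\delta\,\mathbb Ew(X_\sigma)\le2\delta w(x).$$

All the $u_\lambda$ and $w$ are superharmonic, so this also bounds $u_\lambda(x)-\mathbb Eu_\lambda(X_\sigma)$. At depth $D$, that difference is at most $2d^2m$.

Let $y_\lambda$ be the mean of $\phi$ after running to $\sigma$ and then, if the node is not final, finishing with $\lambda$. Then $\lambda\cdot y_\lambda=\mathbb Eu_\lambda(X_\sigma)$ and $|y_\lambda|_1\le d^2w(x)$. For $\mu\in[-1,1]^d$ and a nearest $\lambda\in\mathcal L$, we obtain

$$\mu\cdot(\phi(x)-y_\lambda)\le E:=(2+2d^2)\delta w+2d^2m.$$

By duality, $\phi(x)$ is within $\ell_1$ distance $E$ of the convex hull of the $y_\lambda$. The function $E$ is superharmonic and is at most $(2+4d^2)\delta w$ at initial nodes.

*Comparison.* Let $\Pi$ be the product kernel that runs each project in $I_0$ to its time $\sigma$. On the marked system, set

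$$\bar U=-\theta\log\Pi e^{-U/\theta}\in[0,1].$$

Every action kernel $K$ satisfies $e^{-U/\theta}\le Ke^{-U/\theta}$, and so do mixtures and products of action kernels. Also, $e^{-U/\theta}\le W$. The function $W$ is affine and $d$-Lipschitz, in the $\ell_1$ norm, in each vector $\phi^i$. Finishing the projects independently, with the mixtures found above, gives $e^{-\bar U/\theta}\le W+d\sum_iE^i$. Therefore

$$f\le\bar U+\theta\kappa d\sum_{i\in I_0}E^i.\tag{C1}$$

Next we show that $T_i\bar U\le\bar U$ for all $i\in I$. For $i\in I_0$, equality holds away from nodes and at final nodes. At other nodes, the inequality holds because Advance is available.

For $i\in I_1$, put $s=\theta/\theta^i\le1$. The power mean $F\mapsto(\rho^iF^s)^{1/s}$ is concave on positive functions, by Minkowski's inequality. Hence

$$e^{-T_i\bar U/\theta}=\big(\rho^i(\Pi e^{-U/\theta})^s\big)^{1/s}\ge\Pi e^{-T_iU/\theta}\ge e^{-\bar U/\theta}.$$

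It follows that $J^\pi\bar U\le\bar U$ for every policy in the marked system.

Marks affect neither the underlying transitions nor $f$, so they leave $S_If$ unchanged. Apply Lemma 1(a) to an optimal policy for $f$, using (C1) and the superharmonicity of the $E^i$. At initial nodes, where $\bar U=U$, we get

$$S_If\le U+a+a\theta^2e^{1/(a\theta)}\kappa d\,(2+4d^2)\,\delta w.$$

Take $a=\eta$ and then $\delta$ sufficiently small. □

## Appendix D. Proof of Lemma 3

*A Fee for Each Batch.* For $\nu>0$, iterate the map

$$u\mapsto S_{I_1}\max\{f,\ \max_{t,a}B_{t,a}u-\nu\}$$

starting from $f$. The iterates increase to a fixed point $L$ with values in $[0,1]$. It satisfies $L\ge f$, $T_iL\le L$ for $i\in I_1$, and $B_{t,a}L\le L+\nu$.

Let $R=\lceil1/\nu\rceil$. Then $L-R\nu\le0\le L_0$, and induction using (6) gives $L-(R-j)\nu\le L_j$ for $j\le R$. It therefore suffices to prove $U\le L+\eta(1+w)$.

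*Constants and Types.* Put

$$\Lambda_{D+1}=\max\{1,\theta\kappa d^3\},\qquad\Lambda_k=2\kappa^2\Lambda_{k+1},\qquad\zeta=\eta/\Lambda_0.$$

Constants in $O(\cdot)$ will depend only on $\Lambda_0$ and $\theta$. Choose $\xi\in(0,\zeta]$ sufficiently small in terms of $\Lambda_0$, $\theta$, and $\zeta$.

We define types in decreasing order of depth, labeling each as small or large. We also define thresholds $u_0\le\dots\le u_{D+2}=1$. Suppose all depths greater than $k$ have been treated. Consider a node of depth $k$ and weight $w$. For each of its actions, let the successor have weight $\hat w$ and type $\hat s$, and put

$$\mu_s=\begin{cases}\mathbb E[\hat w\,\mathbf 1\{\hat s=s\}]/w,&s\text{ small},\\ \mathbb P(\hat s=s)/w,&s\text{ large}.\end{cases}$$

These numbers lie in $[0,1/u_{k+1}]$. The node's *signature* lists them for all its actions, together with the ratios $\psi_j/w\in[0,d]$. If $w=0$, the signature is zero. Divide the box of possible signatures into $C_k$ cells of $\ell_1$ diameter at most $\xi$, and set

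$$\sigma_k=\frac\eta{4\Lambda_0(D+2)C_k},\qquad u_k=\xi\min\{\sigma_k,u_{k+1}\}.$$

A node with $w<u_k$ is small, and its type is its depth and cell. A node with $w\ge u_k$ is large. For large nodes we subdivide the cells further, so that any two nodes of the same type satisfy

$$|w-w'|\le\xi u_k,\qquad\mathbb E\,|\hat w\,\mathbf e_{\hat s}-\hat w'\,\mathbf e_{\hat s'}|_1\le\xi u_k\tag{D1}$$

for each action, under some coupling of their successors. Here $\mathbf e_s$ is a coordinate vector. To achieve (D1), round weights to a fine grid and then round the joint distribution of successor type and rounded weight. The number of types is bounded. Finally, set

$$h=\xi\zeta u_0^2,\qquad\nu=h\zeta u_0/10.$$

*Doubling the Variables.* Write a state as $(x,y)$, where $x$ lists the nodes of $I_0$. Let $z_t$ and $z'_t$ be the total weights of type $t$ in $x$ and $x'$. Each type inherits $\Lambda_t$ and $\sigma_t$ from its depth.

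For large $t$, let $\omega_t(v)=|v|$. For small $t$, let $\omega_t(v)=2\sigma_t+\mathrm{Hub}_{\sigma_t}(v+2\sigma_t)$. Here $\mathrm{Hub}_\sigma(v)$ equals $|v|$ for $|v|\ge\sigma$ and $(v^2+\sigma^2)/(2\sigma)$ otherwise. Every $\omega_t$ is 1-Lipschitz and at least $|v|$. For small $t$, we have $\omega_t(0)=4\sigma_t$, and the derivative $\omega_t'$ is $(1/\sigma_t)$-Lipschitz and equals 1 on $[-\sigma_t,\infty)$. Define

$$\Psi(x,x')=\sum_t\Lambda_t\big(\omega_t(z_t-z'_t)+\zeta z'_t\big).$$

Since $\Psi(x,x)\le\eta(1+w)$, it suffices to show that

$$U(x,y)-L(x',y)-\Psi(x,x')\le0\quad\text{for all }x,x',y.\tag{D2}$$

Suppose the maximum of the left side is positive. Among the maximizers, choose one for which the longest possible sequence of remaining moves from $(x,y)$ is shortest. At this point $\Psi<1$, so $\sum_tz'_t\le1/\zeta$. Consider an optimal decision for $U$ at $(x,y)$.

The decision cannot be to stop. Indeed, (5) and the definition of the cells give

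$$f(x,y)-f(x',y)\le\theta\kappa d^2\big(d|z-z'|_1+\xi|z'|_1\big)\le\Psi(x,x').$$

Nor can it be a play of $i\in I_1$. By the choice of maximizer, every successor $\hat y$ would satisfy $U(x,\hat y)-U(x,y)<L(x',\hat y)-L(x',y)$. Applying $\mathcal E_{\theta^i}$ would give $0<T_iL-L$. An action at a node of weight zero is excluded too, since it leaves $\Psi$ unchanged and so would strictly lower $U$ at every successor.

So the decision is an action $a$ at a node of some type $t$, depth $k$, and weight $w>0$. For any $\hat x$ and $\hat x'$, write $\partial U=U(\hat x,y)-U(x,y)$ and $\partial L=L(\hat x',y)-L(x',y)$. Maximality gives

$$\partial U-\partial L\le\Psi(\hat x,\hat x')-\Psi(x,x').\tag{D3}$$

Let $\Gamma(v)=\theta(1-e^{-v/\theta})$. Then $\Gamma(v)\le v$, and $\Gamma(v)\ge v-O(v^2)$ for $v\ge-1$. On $[-1,1]$ we have $1/\kappa\le\Gamma'\le\kappa$. When $\hat x$ results from the optimal action and $\hat x'$ from the batch $(t,a)$,

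$$\mathbb E\,\Gamma(\partial U)=0,\qquad\mathbb E\,\Gamma(\partial L)\le\nu.\tag{D4}$$

We contradict (D4) in each of three cases.

*Case 1: $t$ is large and $z'_t=0$, or $t$ is small and $z'_t\le\sigma_k$.* Taking $\hat x'=x'$ in (D3) gives $\partial U\le-\Lambda_kw+\Lambda_{k+1}\hat w$. The right side has negative mean, so $\mathbb E\,\Gamma(\partial U)<0$.

*Case 2: $t$ is large and $x'$ contains $j\ge1$ projects of type $t$.* Suppose exactly one of them, of weight $w'$, takes action $a$. Use the coupling in (D1). By (D3),

$$\partial L-\partial U\ge\zeta\Lambda_kw'-\zeta\Lambda_{k+1}\hat w'-\Lambda_0|w-w'|-\Lambda_0|\hat w\,\mathbf e_{\hat s}-\hat w'\,\mathbf e_{\hat s'}|_1.$$

The bounds on $\Gamma'$ show that, for this single move,

$$\mathbb E\,\Gamma(\partial L)\ge\zeta w'(\Lambda_k/\kappa-\kappa\Lambda_{k+1})-O(\xi u_k)\ge\zeta u_k/2.$$

We have $j\le1/(\zeta u_k)$, so $hj\le\xi u_0$. The batch selects exactly one project with probability at least $hj/2$, and more than one with probability at most $(hj)^2$. For the batch, therefore,

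$$\mathbb E\,\Gamma(\partial L)\ge hj\big(\zeta u_k/4-O(\xi u_0)\big)\ge h\zeta u_0/8>\nu.$$

*Case 3: $t$ is small and $z'_t>\sigma_k$.* For small $s$, put $b_s=\Lambda_s\omega_s'(z_s-z'_s)$. For large $s$, let $b_s$ be the maximum of $\Gamma(\partial U)$ over successors of type $s$ under the optimal action, or $\Gamma(-1)$ if there are none. All $b_s$ are $O(1)$.

For a small successor, (D3) with $\hat x'=x'$ and Taylor's formula give

$$\Gamma(\partial U)\le-b_tw+b_{\hat s}\hat w+\Lambda_0\xi(w+\hat w).$$

For a large successor, $\Gamma(\partial U)\le b_{\hat s}$. Large successors have total probability at most $w/u_{k+1}\le\xi$. The first identity in (D4) thus implies

$$-b_t+\sum_sb_s\mu_s\ge-O(\xi),\tag{D5}$$

where the sum runs over types of depth greater than $k$.

Now consider the batch at $x'$. We use the following random variables.

- $A$ is the total weight of the selected projects before they move.
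- $Y_s$ is the weight arriving at type $s$ if $s$ is small, and the number of arrivals if $s$ is large.
- $Y$ is the total weight of the small arrivals.
- $N$ and $Z$ are the number and total weight of the large arrivals.

With $m=hz'_t$, we have $hu_0\le m\le\xi u_0^2$ and

$$\mathbb EA=m,\qquad\mathbb E(Y+Z)\le m,\qquad\sum_s|\mathbb EY_s-m\mu_s|\le\xi m.\tag{D6}$$

We claim that every outcome satisfies

$$\Gamma(\partial L)\ge-b_tA+\sum_sb_sY_s+\zeta\big(\Lambda_kA-\kappa\Lambda_{k+1}(Y+Z)\big)-O(E),\tag{D7}$$

where

$$E=\frac{A^2}{\sigma_k}+\sum_{s\text{ small}}\frac{Y_s^2}{\sigma_s}+Y^2+N(w+A+Y)+\xi Z+N(N-1).$$

If $N=0$, use (D3) with $\hat x=x$. It gives $\partial L\ge v:=\Psi(x,x')-\Psi(x,\hat x')$, where $|v|=O(A+Y)$. As $\partial L\ge-1$, we get $\Gamma(\partial L)\ge v-O(v^2)$. Taylor's formula for $v$ yields (D7).

If $N=1$, let $s$ be the type of the large arrival. Use (D3) with a successor $\hat x$ that attains $b_s$. The two large arrivals differ in weight by at most $\xi Z$, so

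$$\Gamma(\partial L)\ge b_s-\kappa\zeta\Lambda_{k+1}Z-O(w+A+Y+\xi Z).$$

This also holds if no such successor exists, since then $b_s=\Gamma(-1)$. It implies (D7), whose other linear terms are $O(A+Y)$.

If $N\ge2$, the left side of (D7) is at least $\Gamma(-1)$, and the linear terms on the right are at most $O(A+Y+N)$. Both are absorbed by $O(E)$. This proves the claim.

The projects in a batch are selected and moved independently. Using $\sigma_s\ge u_0$ and $\mathbb EN\le m/u_{k+1}$, we obtain

$$\mathbb E\frac{A^2}{\sigma_k},\quad\mathbb E\sum_{s\text{ small}}\frac{Y_s^2}{\sigma_s},\quad\mathbb EY^2\ \le\ \frac{m^2}{u_0}+\xi m,$$

$$\mathbb E[N(w+A+Y)]\le(2u_k+2m)\frac m{u_{k+1}},\qquad\mathbb E[N(N-1)]\le\frac{m^2}{u_0^2}.$$

Hence $\mathbb EE=O(\xi m)$. Combining (D5)–(D7) with $\Lambda_k-\kappa\Lambda_{k+1}\ge1$ gives

$$\mathbb E\,\Gamma(\partial L)\ge m\big(\zeta-O(\xi)\big)\ge hu_0\zeta/2>\nu.$$

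All three cases contradict (D4), so (D2) holds. □

## Appendix E. Proof of Lemma 4

Forcing a policy to retire after $N$ plays changes its payoff, and hence its value, by at most $\alpha^N\le\delta$.

Let $v(m)$ be the optimal value at $x_0$ with retirement payment $m\in[0,1]$, when each project may be played at most $N$ times. This is an instance of §2, obtained by adding play counters and an absorbing state with zero reward. The function $v$ is nondecreasing, and $v(M)\ge V(x_0)-\delta$.

Let $\tau^i_m\le N$ be the number of plays of project $i$ until its one-project value in this instance equals $m$. It is computed by backward induction. The one-project value is 1-Lipschitz in $m$, so $\tau_m^i$ is nonincreasing in $m$. Also, $\tau^i_1=0$. By (2), some optimal policy for $v(m)$ plays each project $i$ at most $\tau^i_m$ times.

Take boundedly many levels $1=m_0\ge m_1\ge\cdots$, ending at $M$, with gaps at most $\delta$. Let $A>1$ be a constant to be chosen. If $\sum_i\mathbb E\tau^i_M\le AN$, take $\tau^i=\tau^i_M$ and truncate an optimal policy for $v(M)$ after $N$ plays. Its value is at least $V(x_0)-2\delta$.

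Otherwise, let $j\ge1$ be the first level with $\sum_i\mathbb E\tau^i_{m_j}>AN$. Choose a set $F$ of projects with

$$AN<\sum_{i\in F}\mathbb E\tau^i_{m_j}\le(A+1)N.$$

Set $\tau^i=\tau^i_{m_j}$ for $i\in F$, and $\tau^i=\tau^i_{m_{j-1}}$ for the other projects. Then $\sum_i\mathbb E\tau^i\le(2A+1)N$.

Follow the optimal policy for $v(m_{j-1})$ until it would retire. Then play each project in $F$ in turn up to its time $\tau^i$, and retire. Suppose first that retirement pays $m_j$. In the second phase, each project follows its optimal one-project rule for $m_j$. By backward induction over $F$, that phase is worth at least $m_j$. The whole policy is therefore worth at least $v(m_{j-1})-\delta\ge V(x_0)-2\delta$. After truncation at $N$ plays, it is worth at least $V(x_0)-3\delta$.

Now lower the retirement payment to $M$. The payoff falls by at most $\delta$ unless fewer than $N$ plays are made, which requires $\sum_{i\in F}\tau^i<N$. Under the nominal law, the variables $\tau^i/N$ are independent and lie in $[0,1]$. Chebyshev's inequality bounds the probability of this event by $(A+1)/(A-1)^2$.

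By (7), all penalties in the first $N$ stages are at least $\delta^2/(2\gamma)$. Let $Y$ and $Y_M$ be the payoffs before and after the change. Apply Lemma 1(a) with $a=\delta$ and $Y'=\min\{1,Y_M+\delta\}$. For $A$ sufficiently large in terms of $\delta$ and $\gamma$, the value falls by at most $3\delta$. The total loss is at most $6\delta$. □
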